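# Tier Balancing without Saturation: Optimal Rates and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term fairness concerns the population that a sequence of decisions leaves behind. Tang, Chen, Liu and Zhang (2023) formalize it as *K-Step Tier Balancing*: after $K$ decisions, a latent tier should be independent of the protected feature. Their analysis covers one step. We determine how far more steps can go when a policy may not erase differences by pushing people into the upper cap on the tier. For $s$-Hölder tier densities with $s<1/2$, we prove that every policy leaves a worst-case imbalance of order at least $K^{-2s/(1-2s)}$. For almost all update parameters in which decisions outweigh outcomes, this exponent is optimal, and exact balance can be guaranteed in finite time if and only if $s>1/2$. The matching policies observe the tier and satisfy Demographic Parity at every step. They rely on the effect of outcomes on the tier: without it, even infinitely smooth populations can stay unbalanced forever.

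## 1 Introduction

A lender who approves or denies an application also changes the applicant's future ability to repay. It is therefore natural to ask whether repeated decisions can remove a disparity between groups, and how long this must take.

Earlier work addresses this question in several forms. It studies the one-step effect of fairness constraints on mean scores (Liu et al., 2018), the convergence of qualification rates (Mouzannar et al., 2019; Zhang et al., 2020), policies with fair stationary distributions (Rateike et al., 2024), and investment policies that close the gap between mean scores (Jabbari & Wang, 2026). Tang et al. (2023) set the more demanding goal of equalizing the entire distribution of an underlying tier. They argue that one step does not suffice in general. Their positive result is a conditional one-step improvement in the case where repayment has no effect on the tier.

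Over many steps, one can close a gap by driving both groups to the top of the scale, where truncation makes everyone identical. This mechanism underlies the guarantees of Jabbari & Wang (2026). It also accounts for four of the five exceptional cases in the impossibility theorem of Tang et al., who set those cases aside as trivial. We study what is possible without it. Our contributions are as follows:

- We prove a polynomial lower bound on the imbalance after $K$ steps. It holds for every policy, including policies that know the tiers and the outcomes.
- For every pair of densities bounded above and below, we determine the number of steps needed for exact balance, up to constants. Imposing Demographic Parity at each step changes only the constants.
- For almost all parameters, we show that the lower bound has the optimal exponent and that Hölder exponent $1/2$ is the threshold for exact balance.

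## 2 Problem Setup

Section 2.1 recalls the dynamics of Tang et al. (2023). Section 2.2 defines the quantities that we bound.

### 2.1 The Decision-Distribution Dynamics

An individual has a fixed protected feature $A\in\{0,1\}$ and a tier $H_t\in(0,1]$. At step $t=0,1,\dots$, the individual receives a decision $D_t\in\{0,1\}$ and draws a fresh outcome $Y_t\sim\mathrm{Bernoulli}(H_t)$, which we call repayment. Then

$$H_{t+1}=\min\{1,\;H_t[1+\alpha_D(2D_t-1)+\alpha_Y(2Y_t-1)]\}.\tag{1}$$

We assume $0\le\alpha_Y<\alpha_D<1/2$. The multipliers for $(D_t,Y_t)=(0,0),(0,1),(1,0),(1,1)$ are

$$a=1-\alpha_D-\alpha_Y,\quad b=1-\alpha_D+\alpha_Y,\quad c=1+\alpha_D-\alpha_Y,\quad d=1+\alpha_D+\alpha_Y.$$

Thus $a\le b<1<c\le d$, and all inequalities are strict when $\alpha_Y>0$.

Group $g$ has initial tier density $p_g$. Fix $M\ge2$, and let $\mathcal P$ be the set of probability densities on $(0,1]$ with $1/M\le p\le M$. For $0<s\le1$, put $[p]_s=\sup_{h\ne h'}|p(h)-p(h')|/|h-h'|^s$ and $\mathcal P^s=\{p\in\mathcal P:[p]_s\le M\}$.

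In the lower bounds, a policy is any way of choosing $D_t$, even the perfect predictor $D_t=Y_t$. The policies that we construct approve with a probability depending only on $(t,A,H_t)$. They use the initial densities and require a feature that reveals the tier.

### 2.2 Balancing without Saturation

Let $\mathrm{TV}_K$ be the total variation distance between the laws of $H_K$ in the two groups. Then $K$-Step Tier Balancing is the condition $\mathrm{TV}_K=0$.

An individual *saturates* when the minimum in (1) truncates the product. Let $\mathrm{Sat}_K$ be the sum, over the two groups, of the probability of saturating in the first $K$ steps.

**Definition 2.1 (Horizon and residual imbalance).** A $K$-step policy is *non-saturating* if $\mathrm{Sat}_K=0$. The horizon $K^*(p_0,p_1)\le\infty$ is the least $K$ for which a non-saturating policy attains $\mathrm{TV}_K=0$. The worst-case residual imbalance is

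$$\mathcal E_K(s)=\sup_{p_0,p_1\in\mathcal P^s}\ \inf_{\text{non-saturating policies}}\mathrm{TV}_K .$$

We write $K^*_{\rm DP}$ and $\mathcal E_K^{\rm DP}(s)$ when the policy must also satisfy Demographic Parity, that is, $D_t$ is independent of $A$ for every $t$.

If $\alpha_Y>\alpha_D$, then $b>1$ and every policy saturates some individuals at the first step. Our parameter range therefore omits only the boundary case $\alpha_Y=\alpha_D$.

Throughout, $C$ denotes positive constants that depend only on $\alpha_D,\alpha_Y,M$ and the exponents in play.

## 3 Characterizing the Obstruction to Tier Balancing

Section 3.1 identifies a coordinate of the tier that decisions alone cannot change. Section 3.2 measures the cost of equalizing it.

### 3.1 The Phase of a Tier

Let $\ell=\ln(c/a)$ and $\mathbb T=\mathbb R/\mathbb Z$. Define the *phase* $\Phi_t=\ln(a^{-t}H_t)/\ell\in\mathbb T$. In a step without saturation,

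$$\Phi_{t+1}=\Phi_t+Y_t\,\theta_{D_t},\qquad \theta_0=\frac{\ln(b/a)}{\ell},\qquad\theta_1=\frac{\ln(d/c)}{\ell}.\tag{2}$$

The phase moves only on repayment, and then by one of two fixed angles. A signed tier density $f$ at time $0$ induces the phase density

$$\Pi f(x)=\ell\sum_{k\in\mathbb Z}h_kf(h_k),\qquad h_k=e^{\ell(x+k)}.$$

If $f$ is supported in $(0,1]$, then $\|\Pi f\|_\infty\le C\|f\|_\infty$.

Set $F=\Pi(p_0-p_1)$, with Fourier coefficients $\widehat F(n)$. Put $\theta=(\theta_0,\theta_1)$ and $\|n\theta\|=\max_j\operatorname{dist}(n\theta_j,\mathbb Z)$.

**Proposition 3.1.** For every policy and every integer $n$,

$$2(\mathrm{TV}_K+\mathrm{Sat}_K)\ \ge\ |\widehat F(n)|-4\pi K\|n\theta\|.$$

### 3.2 The Phase Transport Cost

For a function $G$ on $\mathbb T$, write $\Delta_jG=G(\cdot-\theta_j)-G$.

**Definition 3.2 (Phase transport cost).** Let

$$\|G\|_*=\inf\{\|G_0\|_\infty+\|G_1\|_\infty:\ G=\Delta_0G_0+\Delta_1G_1\},$$

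with $\inf\emptyset=\infty$. The cost of the pair $(p_0,p_1)$ is $N=\|F\|_*$.

Thus $N$ is the least capacity needed to move one phase density onto the other along the two rotations. The functional $\|\cdot\|_*$ is rotation invariant and subadditive, also over uniformly convergent series. It satisfies $\|G\|_\infty\le2\|G\|_*$. Telescoping along a lattice path gives

$$\|G(\cdot-k\cdot\theta)-G\|_*\le|k|_1\|G\|_\infty\qquad(k\in\mathbb Z^2).\tag{3}$$

## 4 Multi-step Analysis of Tier Balancing

We begin with the lower bound, then characterize the horizon, and finally show that the two results meet. The proofs are in Appendix C.

### 4.1 The Impossibility of Fast Balancing

**Theorem 4.1.** Let $0<s<1/2$ and $K\ge1$. There are $p_0,p_1\in\mathcal P^s$ such that every policy satisfies

$$\mathrm{TV}_K+\mathrm{Sat}_K\ \ge\ C^{-1}K^{-2s/(1-2s)}.$$

If $\alpha_Y=0$, there is a pair of $C^\infty$ densities in $\mathcal P$ for which the left side is at least $C^{-1}$ for all $K$ and all policies.

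A policy can therefore beat this rate only by saturating a comparable share of the population. The second statement concerns the regime $\alpha_Y=0$ of the positive result of Tang et al. (2023, Theorem 4.3). In that regime, no sequence of non-saturating improvements reaches the goal in general, even in the limit.

### 4.2 The Possibility of Exact Balancing

**Theorem 4.2.** Let $\alpha_Y>0$. For all $p_0,p_1\in\mathcal P$,

$$C^{-1}N\ \le\ K^*\ \le\ K^*_{\rm DP}\ \le\ C(1+N).$$

In particular, exact balance without saturation is possible if and only if $N<\infty$.

The definition of $N$ ignores the fact that repayments are random and outside the lender's control. Theorem 4.2 shows that this randomness creates no further obstruction, and neither does Demographic Parity. In contrast, when $\alpha_Y=0$ and nobody saturates, the mean of $\ln H_t$ in group $g$ changes by $\ln a+\ell\,P(D_t=1\mid A=g)$. Demographic Parity then freezes the ratio of the groups' geometric means.

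### 4.3 The Optimal Rate and the Smoothness Threshold

**Theorem 4.3.** For Lebesgue-almost every $(\alpha_D,\alpha_Y)$ with $0<\alpha_Y<\alpha_D<1/2$, the following hold.

1. If $s>1/2$, then $K^*_{\rm DP}\le C$ for all $p_0,p_1\in\mathcal P^s$. Also, $K^*_{\rm DP}<\infty$ for all $p_0,p_1\in\mathcal P$ of bounded variation.
2. There is a pair in $\mathcal P^{1/2}$ with $K^*=\infty$.
3. If $0<s<1/2$, then both $\mathcal E_K(s)$ and $\mathcal E^{\rm DP}_K(s)$ equal $K^{-2s/(1-2s)+o(1)}$ as $K\to\infty$.

For these parameters and non-saturating policies, worst-case impossibility thus extends from one step to every horizon exactly when $s\le1/2$. Part 1 covers Gaussians truncated to $(0,1]$ and histograms with positive bins.

## 5 Conclusion and Future Work

Without saturation, the only obstruction to Tier Balancing is the cost of transporting the phase. This gives matching bounds on the horizon and, for almost all parameters, the optimal rate and a sharp smoothness threshold. Outcome feedback is what allows the phase to move. We leave open whether the upper bounds survive noisy features or an Equalized Odds constraint.

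**Ethics Statement.** Our constructions establish what the model permits. They use the protected feature and temporarily lower many tiers, so they should not be read as lending recommendations.

## Appendix A. Detailed Discussions on Related Works

### A.1 Tier Balancing

The model and the fairness notion are due to Tang et al. (2023). We use their Definition 2.1 as stated, in terms of statistical independence. The proof of their Theorem 4.1 works with a stronger requirement, namely that each individual's two counterfactual tiers coincide. Without saturation, this requirement confines the initial counterfactual ratio to a countable set, whatever the horizon. Our positive results concern independence only.

We do not adopt their Assumption 3.6. Under it, each counterfactual tier has an affine density, and its joint density with the event $Y=1$ is also affine. The Bernoulli model makes the second density $h$ times the first. This forces both groups to be uniform, and hence already balanced.

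### A.2 Steering Distributions and Small Divisors

Elamvazhuthi et al. (2018) steer measures under deterministic dynamics when every target point is reachable from every initial point. Here the transitions are random, and each individual can reach only finitely many tiers in $K$ steps. We use the same standard description of policies by occupation densities.

Certifying controllability by an operator identity is an established method (Chyzak et al., 2005; Coron & Lissy, 2014). Our proof of such an identity borrows the invariant-ideal argument for skew Laurent rings (McConnell & Robson, 1987). Loss of smoothness through small divisors is classical (Herman, 1979). The dyadic averaging in Appendix C.4 adapts Marks & Unger (2017, Lemma 4.2), who build on Laczkovich (1990). Our main addition is Theorem 4.2, which reduces the stochastic control problem to such an equation.

## Appendix B. Additional Results and Discussions

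### B.1 Rational Parameters

Theorem 4.3 names no particular parameter value. The following statement does.

**Proposition B.1.** Let $0<\alpha_Y<\alpha_D$ be rational, and let $p_0,p_1\in\mathcal P$. If $p_0-p_1$ is $C^\infty$ on $[0,1]$ and vanishes near $1$, then $K^*_{\rm DP}<\infty$.

*Proof.* Suppose both $\theta_j$ were rational. Then $b/a,c/a,d/a$ would be powers $r^i,r^j,r^k$ of a rational $r>1$, with $0<i<j<k$. From $a+d=b+c$ we would get $1+r^k=r^i+r^j$, contrary to the rational root theorem.

So some $\theta_j$ is an irrational ratio of logarithms of rationals. For such a ratio, the theory of linear forms in logarithms (Baker, 1975, Theorem 3.1) gives $\operatorname{dist}(n\theta_j,\mathbb Z)\ge(2|n|)^{-C}$ for $n\ne0$. Since $F$ is smooth with mean zero, an absolutely convergent Fourier series solves $\Delta_jG=F$. Theorem 4.2 now applies. ∎

### B.2 After Balance Is Reached

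Once the groups are balanced, one can approve exactly those individuals with $H_t<1/d$. This common rule preserves balance and Demographic Parity, and it never saturates. Under it, every individual eventually stays in $[a/d,1)$. The lowering of tiers in our construction can therefore be undone.

### B.3 Limitations

The upper bounds require known densities and an observed tier, and they ignore the lender's profit. The constant in Theorem 4.2 is large, and we do not compute it. In Theorem 4.3(3), we determine the exponent but not the lower-order factors.

## Appendix C. Proof of Results

We give a short sketch before each of the two longer proofs. Identities between densities hold almost everywhere.

### C.1 Proof for Proposition 3.1

*Proof.* By (2), $e^{-2\pi in\Phi_t}$ changes by at most $2\pi K\|n\theta\|$ along $K$ unsaturated steps. Along any other path it changes by at most $2$. The difference between its expectations in the two groups is $\widehat F(n)$ at time $0$, and has modulus at most $2\mathrm{TV}_K$ at time $K$. The triangle inequality gives the claim. ∎

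### C.2 Proof for Theorem 4.1

*Proof.* Fix a smooth $\chi\ge0$, compactly supported in $(-\infty,0)$, whose integer translates sum to $1$. Given a mean-zero function $G$ on $\mathbb T$, put

$$p_1=1,\qquad p_0(h)=1+\frac{\chi(x)G(x)}{\ell h},\qquad x=\frac{\ln h}{\ell}.\tag{C.1}$$

Then $\int p_0=1$ and $F=G$. Both densities lie in $\mathcal P^s$ when $\|G\|_\infty+[G]_s$ is below a small constant.

By Dirichlet's theorem, for each integer $Q\ge1$ there is $1\le n\le Q^2$ with $\|n\theta\|\le1/Q$. Take $G(x)=\eta Q^{-2s}\cos2\pi nx$. Since $n^s\le Q^{2s}$, this choice is admissible for a small constant $\eta>0$. With $Q=\lceil(16\pi K/\eta)^{1/(1-2s)}\rceil$, Proposition 3.1 gives

$$2(\mathrm{TV}_K+\mathrm{Sat}_K)\ge\frac\eta2Q^{-2s}-\frac{4\pi K}Q\ge\frac\eta4Q^{-2s}.$$

If $\alpha_Y=0$, then $\theta=0$, and $G(x)=\eta\cos2\pi x$ works for all $K$. ∎

### C.3 Proof for Theorem 4.2

*Proof (sketch).* A balancing policy yields a flow of phases, and averaging this flow bounds $N$.

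Conversely, we keep a small stationary reserve in each group, in which both decisions have positive density. An operator identity lets us cancel small discrepancies by perturbing the reserve. We hold the rest of the population in a bounded pattern and cancel a fraction of order $1/(N+t)$ of its discrepancy at time $t$. These fractions sum to one within $C(1+N)$ steps. A last perturbation equalizes the approval rates.

*Proof (full).*

#### Part I: The lower bound

If $K^*=0$, then $N=0$. Otherwise, suppose a non-saturating policy balances at step $K\ge1$. Let $\varphi_{g,t}$ be the density of $\Phi_t$ in group $g$. Let $\varphi^j_{g,t}\le\varphi_{g,t}$ be its density on the event $\{D_t=j,Y_t=1\}$. By (2), $\varphi_{g,t+1}-\varphi_{g,t}=\sum_j\Delta_j\varphi^j_{g,t}$. Therefore

$$F=\sum_j\Delta_j\sum_{t<K}\big(\varphi^j_{1,t}-\varphi^j_{0,t}\big).$$

Let $B$ average a function over the rotations $k\cdot\theta$ with $k\in\{0,\dots,K-1\}^2$. Up to time $K$, each individual's phase moves by $k'\cdot\theta$ for some $k'\in\{0,\dots,K\}^2$. Splitting $\varphi_{g,0}$ according to $k'$ gives

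$$B\varphi_{g,t}(x)\le K^{-2}\sum_{k\in\{0,\dots,2K-1\}^2}\varphi_{g,0}(x-k\cdot\theta)\le4\|\varphi_{g,0}\|_\infty\le C.$$

Hence $\|BF\|_*\le CK$. By (3), $\|F-BF\|_*\le2K\|F\|_\infty$. So $N\le CK$.

The inequality $K^*\le K^*_{\rm DP}$ is immediate. It remains to prove the upper bound.

#### Part II: Plans

Let $S_mf(h)=f(h/m)/m$ and $\mathsf Hf(h)=hf(h)$, so that $\mathsf HS_m=mS_m\mathsf H$. Without saturation, denial and approval act on densities by

$$T_0=S_a+(S_b-S_a)\mathsf H,\qquad T_1=S_c+(S_d-S_c)\mathsf H.$$

Let $\Theta$ be the rotation by $(\ln a)/\ell$. Then

$$\Pi S_a=\Pi S_c=\Theta\Pi,\qquad \Pi(S_b-S_a)=\Theta\Delta_0\Pi,\qquad\Pi(S_d-S_c)=\Theta\Delta_1\Pi,\tag{C.2}$$

and consequently

$$\Pi T_jf=\Theta(\Pi f+\Delta_j\Pi\mathsf Hf).\tag{C.3}$$

A *plan* is a sequence $u_t=(u^0_t,u^1_t)$ of bounded, possibly signed functions. They represent the denied and approved mass. The *source* of the plan is

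$$(\partial u)_t=u^0_t+u^1_t-T_0u^0_{t-1}-T_1u^1_{t-1}.$$

Call a plan indexed by $t\ge0$ *feasible for $p$* if:

- it is nonnegative and $u^0_0+u^1_0=p$;
- its source vanishes for $t\ge1$;
- each $u^1_t$ is supported in $(0,1/d)$.

Given such a plan, approve with probability $u^1_t/(u^0_t+u^1_t)$, where $0/0=0$. By induction, this rule never saturates, produces the density $u^0_t+u^1_t$, and has approval rate $\int u^1_t$.

Set $R_0=a/(2d^3)$ and $h_1=a^2R_0$. In the next four lemmas, all constants depend only on $(\alpha_D,\alpha_Y)$.

**Lemma C.1 (Stationary plans).** There are operators $U_j,V_j$ for $j=0,1$ with the following properties. Each has the form $\int S_m\,\nu(\mathrm dm)$ for a finite signed measure $\nu$ on $[a^2,d^2]$. The measures for $U_0$ and $U_1$ are positive and nonzero. For every bounded $w\ge0$ supported in $(0,R_0]$, the functions $\rho^j=U_jw+V_j\mathsf Hw$ satisfy

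$$\rho^j\ge\tfrac12U_jw,\qquad\rho^0+\rho^1=T_0\rho^0+T_1\rho^1.$$

*Proof.* Write $\check f(\lambda)=\int h^\lambda f(h)\,\mathrm dh$. Let $k_1,k_2,k_3,k_4$ be the integrals of $m^{\lambda-1}\,\mathrm dm$ over $[a,1]$, $[1,c]$, $[a,b]$, $[c,d]$, respectively. Moments determine a finite signed measure on $[0,1]$. After division by $\lambda$, stationarity therefore amounts to

$$k_1(\lambda)\check\rho^0(\lambda)-k_2(\lambda)\check\rho^1(\lambda)=k_3(\lambda)\check\rho^0(\lambda+1)+k_4(\lambda)\check\rho^1(\lambda+1).\tag{C.4}$$

Put $q(\lambda)=k_2(\lambda+1)k_3(\lambda)+k_1(\lambda+1)k_4(\lambda)$. Products of these transforms correspond to multiplicative convolutions. So $q(\lambda)=\int v^\lambda\nu_0(\mathrm dv)$ for a nonzero positive measure $\nu_0$ on $[a,d]$. Define

$$\check\rho^0(\lambda)=\check w(\lambda)\,q(\lambda-2)\,k_2(\lambda)+\check w(\lambda+1)\,q(\lambda)\,k_4(\lambda-1),$$

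$$\check\rho^1(\lambda)=\check w(\lambda)\,q(\lambda-2)\,k_1(\lambda)-\check w(\lambda+1)\,q(\lambda)\,k_3(\lambda-1).$$

The first terms define $U_jw$ and the second terms define $V_j\mathsf Hw$. On substitution, both sides of (C.4) equal $\check w(\lambda+1)q(\lambda)q(\lambda-1)$.

Both terms of $\rho^0$ are nonnegative. The measure $\rho^1\,\mathrm dh$ is the image under $(h,v,m)\mapsto hvm$ of

$$w(h)v^{-2}\Big[\mathbf 1_{[a,1]}(m)-\frac{hv^2}{m}\mathbf 1_{[a,b]}(m)\Big]\,\mathrm dh\,\nu_0(\mathrm dv)\,\frac{\mathrm dm}m .$$

Since $b<1$ and $hv^2/m\le R_0d^2/a<1/2$, the bracket is at least $\frac12\mathbf 1_{[a,1]}(m)$. ∎

These functions $\rho^j$ are supported in $(0,d^2R_0]\subset(0,1/d)$.

Next we treat time as part of the algebra. An *array* is a finitely supported sequence $(v_t)_{t\in\mathbb Z}$ of bounded functions with compact support in $(0,\infty)$. For $m\in\{a,b,c,d\}$, put $(x_mv)_t=S_mv_{t-1}$. The operators $x_m$ commute. Let $\mathcal R$ be the algebra generated by the $x_m^{\pm1}$ and $\mathsf H^{\pm1}$. For a pair of arrays $u$, we have $\partial u=L_0u^0+L_1u^1$, where

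$$L_0=1-x_a-(x_b-x_a)\mathsf H,\qquad L_1=1-x_c-(x_d-x_c)\mathsf H.$$

**Lemma C.2 (Operator identity).** For each $m\in\{a,b,c,d\}$, there are $P_m,Q_m\in\mathcal R$ with real coefficients such that $x_m-1=L_0P_m+L_1Q_m$.

*Proof.* We work over $\mathbb C$ and take real parts at the end. Let $I$ be the set of Laurent polynomials in $x_a,x_b,x_c,x_d$ whose operators lie in $L_0\mathcal R+L_1\mathcal R$. This is an ideal of a commutative ring. Let $Z\subset(\mathbb C^*)^4$ be its zero set.

Put $\sigma z=(az_a,bz_b,cz_c,dz_d)$ and $q^\sigma=q\circ\sigma$. Then $\mathsf Hq=q^\sigma\mathsf H$, so

$$L_0q=(1-x_a)q-(x_b-x_a)q^\sigma\mathsf H,\qquad L_1q=(1-x_c)q-(x_d-x_c)q^\sigma\mathsf H.$$

Because $\mathsf H$ is invertible, it follows that

$$(x_b-x_a)I^\sigma,\quad(x_d-x_c)I^\sigma,\quad(1-x_a)I^{\sigma^{-1}},\quad(1-x_c)I^{\sigma^{-1}}\ \subset\ I.\tag{C.5}$$

Moreover, $L_0(1-x_c)-L_1(1-x_a)=W\mathsf H$, where

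$$W=(cx_c-1)(x_b-x_a)+(1-ax_a)(x_d-x_c).$$

Hence $W\in I$.

Let $z\in Z$. By (C.5):

- $\sigma z\in Z$ unless $z_a=z_b$ and $z_c=z_d$;
- $\sigma^{-1}z\in Z$ unless $z_a=z_c=1$.

As a function of $k$, $W(\sigma^kz)$ is an exponential sum with bases $a,b,c,d,ac,ad,bc$. The unique smallest base is $a$ and the unique largest is $d$. Their coefficients $z_a$ and $z_d$ are nonzero. So $\sigma^kz\notin Z$ when $|k|$ is large.

Thus $z$ belongs to a maximal finite string $w,\sigma w,\dots,\sigma^nw$ in $Z$. The conditions at its two ends give $w_a=w_c=1$, $w_b=(a/b)^n$ and $w_d=(c/d)^n$. Then

$$0=W(w)=(c-1)\big((a/b)^n-1\big)+(1-a)\big((c/d)^n-1\big).$$

Both terms are negative if $n\ge1$. Therefore $n=0$, and $Z\subset\{(1,1,1,1)\}$.

It follows that $I+I^\sigma$ and $I+I^{\sigma^{-1}}$ have no zeros. By Hilbert's Nullstellensatz, each contains $1$. Now (C.5) shows that $x_b-x_a$, $x_d-x_c$, $1-x_a$ and $1-x_c$ lie in $I$. ∎

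**Lemma C.3 (Cancellation).** There are $h_0\in(0,h_1]$ and an integer $n_0$ with the following property. Let $f$ be bounded and supported in $(0,h_0]$, with $\|\Pi f\|_*<\infty$. Then there is a plan $\xi$, supported on $|t|\le n_0$ and $h\le h_1$, whose source is $f$ at time $0$ and zero at all other times. It satisfies

$$\|\xi\|_\infty\le C(\|f\|_\infty+\|\Pi f\|_*).$$

*Proof.* We first remove the part of $f$ near $0$. For $\zeta$ supported in $(0,h_0]$, the equation $(T_1-T_0)\zeta=f$ on $(0,ah_0]$ reads

$$\zeta(h)=\frac a{1-h}\Big[\frac{1-ah/c}{c}\,\zeta\big(\tfrac{ah}c\big)+\frac{ah}{d^2}\,\zeta\big(\tfrac{ah}d\big)-\frac{ah}{b^2}\,\zeta\big(\tfrac{ah}b\big)-f(ah)\Big],\qquad h\le h_0.$$

The linear part has norm at most $(a/c+2h_0)/(1-h_0)$ on $L^\infty(0,h_0]$. For small $h_0$ this is below $1$, so there is a solution with $\|\zeta\|_\infty\le C\|f\|_\infty$.

The plan equal to $(\zeta,-\zeta)$ at time $-1$ has source $(T_1-T_0)\zeta$ at time $0$ and no other source. The remainder $f'=f-(T_1-T_0)\zeta$ is supported in $[ah_0,dh_0]$. By (C.3), $\|\Pi f'\|_*\le\|\Pi f\|_*+C\|f\|_\infty$.

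Write $\Theta^{-1}\Pi f'=\Delta_0G_0+\Delta_1G_1$ with $\|G_0\|_\infty+\|G_1\|_\infty\le2\|\Pi f'\|_*$. Let $v_j(h)=G_j(\ln h/\ell)/(\ell h)$ on $[ah_0,ch_0)$, and $v_j=0$ elsewhere. Then $\Pi v_j=G_j$. By (C.2), the function

$$f''=f'-(S_b-S_a)v_0-(S_d-S_c)v_1$$

satisfies $\Pi f''=0$, which means that $\sum_{k\in\mathbb Z}S_{c/a}^kf''=0$. It is supported in $[a^2h_0,d^2h_0]$. So $\sum_{k\ge0}S^k_{c/a}f''$ is supported in the same interval and is bounded by $C\|f''\|_\infty$. Put $v_2=S_a^{-1}\sum_{k\ge0}S^k_{c/a}f''$. Then

$$f'=(S_b-S_a)v_0+(S_d-S_c)v_1+(S_a-S_c)v_2 .$$

Place $v_0,v_1,v_2$ at time $-1$ and apply Lemma C.2. This gives a plan with source $f'$ at time $0$ and the required bound. The operators $P_m,Q_m$ are fixed. They move supports by a bounded number of time steps and a bounded factor in $h$, independently of $h_0$. Choosing $h_0$ small keeps the plan below $h_1$. ∎

**Lemma C.4 (Parity correction).** After increasing $n_0$ if necessary, there is a real plan $\omega$ supported on $|t|\le n_0$ and $h\le h_1$ such that $\partial\omega=0$, $\int\omega^1_0=1$, and $\int\omega^1_t=0$ for $t\ne0$.

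*Proof.* Consider pairs $u$ of complex arrays supported in $(0,h_1]$. The class of pairs with $\partial u=0$ is closed under time shifts. So their Laurent polynomials $\sum_ty^t\int u^1_t$ form an ideal of $\mathbb C[y^{\pm1}]$. It suffices to show that this ideal contains $1$, and then to take real parts.

Suppose instead that the ideal has a common zero $y\ne0$. Then $\Lambda(\partial u)=\sum_ty^t\int u^1_t$ is a well-defined linear functional on sources. Below, $v$ ranges over arrays supported close enough to $0$ that all plans involved stay below $h_1$.

Each $S_m$ preserves integrals. Hence Lemma C.2 gives Laurent polynomials $\Gamma_m(h)=\sum_k\gamma_{m,k}h^k$ with

$$\Lambda((x_m-1)v)=\sum_ty^t\int\Gamma_mv_t.$$

We have $-L_0=(x_a-1)(1-\mathsf H)+(x_b-1)\mathsf H$, and similarly for $L_1$. Also $\Lambda(L_0v)=0$ and $\Lambda(L_1v)=\sum_ty^t\int v_t$. Therefore

$$(1-h)\Gamma_a+h\Gamma_b=0,\qquad(1-h)\Gamma_c+h\Gamma_d=-1.\tag{C.6}$$

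Evaluating $\Lambda((x_m-1)(x_{m'}-1)v)$ in both orders gives

$$\gamma_{m,k}(y\,m'^{\,k}-1)=\gamma_{m',k}(y\,m^k-1).$$

For $k\ne0$, the four numbers $ym^k-1$ are distinct. So the four coefficients $\gamma_{m,k}$ are either all zero or pairwise distinct.

If they are not all zero for some $k<0$, then (C.6) at the least such $k$ gives $\gamma_{a,k}=\gamma_{c,k}=0$. If they are not all zero for some $k>0$, then the coefficient of $h^{k+1}$ at the greatest such $k$ gives $\gamma_{a,k}=\gamma_{b,k}$. Both are contradictions. So the $\Gamma_m$ are constants, and (C.6) gives $\Gamma_a=\Gamma_b=0$ and $\Gamma_c=-1$.

Finally, take a function $v$ with $\int v=1$. Place $v'=\int_a^cS_mv\,\frac{\mathrm dm}m$ and $v''=\int_a^bS_mv\,\frac{\mathrm dm}m$ at time $0$. A change of variables gives $(x_b-x_a)v'=(x_c-x_a)v''$. Applying $\Lambda$ yields $0=-\ln(b/a)$, which contradicts $\alpha_Y>0$. ∎

#### Part III: The balancing policy

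Assume $N<\infty$, and let $\eta>0$ be a small number to be fixed in Step 4. Here $C_0$ denotes constants that depend only on $(\alpha_D,\alpha_Y)$. The constants $C$ and $C_1$ may also depend on $M$ and $\eta$.

**Step 1: The reserve.** Apply Lemma C.1 to a small multiple of $\mathbf 1_{(0,R_0]}$. This gives a stationary plan $\rho$ with $\rho^0+\rho^1\le1/M$ and with $\rho^0,\rho^1\ge\epsilon$ on $(0,h_1]$. The number $\epsilon>0$ depends only on $\alpha_D,\alpha_Y,M$. The remainders $p_g-\rho^0-\rho^1$ take values in $[0,M]$ and have equal mass.

**Step 2: Holding the remainders.** We apply one common rule to both remainders. Denote their plans by $r_{g,t}$ and their densities by $\bar r_{g,t}=r^0_{g,t}+r^1_{g,t}$.

First deny them for $t_0$ steps, then decide by a fair coin for $J$ steps. Let $t_1=t_0+J$. During denial, the support at time $t$ lies in $(0,b^t]$. So (C.3) and nonnegativity give

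$$\|\Pi\bar r_{g,t_0}\|_\infty\le C_0M\prod_{t\ge0}(1+b^t)\le C_0M.$$

During the coin steps, the support stays below $\beta=b^{t_0}d^J$. On nonnegative functions with such support,

$$\tfrac12(T_0+T_1)\le\tfrac12(S_a+S_c)+\tfrac\beta2(S_b+S_d).$$

The operator $2^{-J}(S_a+S_c)^J$ averages $hf(h)$ over distinct points of equal phase, with binomial weights at most $J^{-1/2}$. Each $S_m$ preserves $\sup_h hf(h)$. Hence

$$\sup_hh\,\bar r_{g,t_1}(h)\le C_0M\big[J^{-1/2}+(1+\beta)^J-1\big].$$

Put $R=h_0/d^2$. Choose $J$, and then $t_0>n_0$, so that this bound is at most $\eta$ and $\beta\le a^2R$. Since also $\bar r_{g,t_1}\le M(2/a)^{t_1}$, we can fix $0<z<a^2R/d^2$, independently of $p_0$ and $p_1$, with $\bar r_{g,t_1}\le\eta\min(1/h,1/z)$.

Let $\tilde\rho$ be the stationary plan for $w=\min(1/h,1/z)\mathbf 1_{(0,R]}$. From time $t_1$ on, approve the remainders with probability $\tilde\rho^1/(\tilde\rho^0+\tilde\rho^1)$. Then

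$$\bar r_{g,t}\le C_0\eta\,(\tilde\rho^0+\tilde\rho^1)\qquad(t\ge t_1).\tag{C.7}$$

Indeed, the lower bound in Lemma C.1 gives this at time $t_1$, and stationarity preserves it. In particular, the remainders are bounded by $C$ at all times and are supported in $(0,h_0]$ from time $t_1$ on.

On $[d^2z,a^2R]$ we have $\tilde\rho^j=A_j/h+B_j$, with constants $A_j>0$ and $B_j$ that do not depend on $z$. The mass of $\tilde\rho^j$ outside this interval is at most $C_0$. With $\kappa=A_1/(A_0+A_1)$, it follows that

$$\int|\tilde\rho^1-\kappa(\tilde\rho^0+\tilde\rho^1)|\le C_0.$$

By (C.7), $|\int r^1_{g,t}-\kappa\int\bar r_{g,t}|\le C_0\eta$ for $t\ge t_1$. So the approved masses of the two remainders differ by at most $C_0\eta$. Before time $t_1$ they are equal.

**Step 3: Cancelling the discrepancy.** Let $f_t=\bar r_{0,t}-\bar r_{1,t}$. Since $f_0=p_0-p_1$, equation (C.3) gives $\|\Pi f_t\|_*\le N+Ct$.

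For each $k\ge t_2:=t_1+n_0$, Lemma C.3 supplies a plan $\xi^{(k)}$ with source $f_k$ at time $k$ and $\|\xi^{(k)}\|_\infty\le C_1(N+k)$. Choose numbers

$$0\le\delta_k\le\frac{\eta}{C_1(N+k)}\quad(t_2\le k\le T),\qquad\sum_k\delta_k=1,$$

and set $\delta_k=0$ for other $k$. This is possible with $T=\lceil(N+t_2)e^{C_1/\eta}\rceil$, because $\sum_{k=t_2}^T(N+k)^{-1}\ge\ln\frac{N+T}{N+t_2}$.

Put $\mu_t=\sum_{k\le t}\delta_k$ and $\xi=\sum_k\delta_k\xi^{(k)}$. Then $\|\xi\|_\infty\le(2n_0+1)\eta$.

Give group $1$ the feasible plan $\rho+r_{1,t}$. For group $0$, consider

$$u_t=\rho+(1-\mu_t)r_{0,t}+\mu_tr_{1,t}+\xi_t .$$

At each time $t\ge1$, the two middle terms together have source $-\delta_tf_t$, and $\xi$ has source $\delta_tf_t$. So $(\partial u)_t=0$. Also $u^0_0+u^1_0=p_0$.

**Step 4: Restoring Demographic Parity.** Let $e_t=\int(u^1_t-\rho^1-r^1_{1,t})$ be the difference between the approval rates. By Steps 2 and 3, $|e_t|\le C_0\eta$, and $e_t=0$ unless $t_1\le t\le T+n_0$.

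Replace $u_t$ by $u_t-\sum_ke_k\,\omega_{t-k}$. By Lemma C.4, the source is unchanged and the approval rates now agree at every step. The plan at time $0$ is unchanged because $t_1>n_0$.

The signed part $\xi_t-\sum_ke_k\omega_{t-k}$ is supported in $(0,h_1]$ and bounded by $C_0\eta$. Fix $\eta$ so that $C_0\eta\le\epsilon$. The reserve then makes the plan nonnegative, so it is feasible for $p_0$.

The plans of the two groups coincide from time $T+2n_0+1\le C(1+N)$ on. ∎

### C.4 Proof for Theorem 4.3

*Proof (sketch).* For typical angles, averaging over $L$ steps of the two rotations resolves the circle at scale about $L^{-2}$. This reduces an $s$-Hölder function to size about $L^{-2s}$, and transporting that residue to the next scale costs about $L^{1-2s}$. The costs are summable over dyadic $L$ when $s>1/2$. Below the threshold, we balance a smoothed part of each population.

*Proof (full).*

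**Typical parameters.** We use Khintchine's theorem (Cassels, 1957, Chapter VII). For a decreasing function $\psi$ and almost every $\theta\in\mathbb R^2$, the inequality $\|n\theta\|<\psi(n)$ has finitely many solutions if $\sum\psi(n)^2<\infty$, and infinitely many otherwise. Hence almost every $\theta$ satisfies

$$\inf_{n\ge1}n^\tau\|n\theta\|>0\ \text{ for all }\tau>\tfrac12,\qquad\liminf_{n\to\infty}n^{1/2}\|n\theta\|=0.\tag{C.8}$$

The map $(\alpha_D,\alpha_Y)\mapsto\theta$ is real analytic, also across $\alpha_Y=0$. There, $\theta_j=\alpha_Yv_j(\alpha_D)+O(\alpha_Y^2)$, with $v_0/v_1=(1+\alpha_D)/(1-\alpha_D)$. The Jacobian is $\alpha_Y(v_0'v_1-v_0v_1')+O(\alpha_Y^2)$, which is not identically zero. So the map is a local diffeomorphism outside a null set, and (C.8) holds for almost all parameters. Fix such parameters.

**Part 1.** Let $1/2<\tau<s\le1$ and $f=p_0-p_1$. Regard $F=\Pi f$ as a function on $(-1,0]$. It has mean zero. Summing a geometric series gives $\|F\|_\infty+[F]_s\le C(\|f\|_\infty+[f]_s)$.

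Take a Schwartz function $\phi\ge0$ on $\mathbb R^2$ with integral $1$ and Fourier transform supported in $(-1,1)^2$. For $L\ge1$, let $\nu_L$ put mass $L^{-2}\phi(k/L)$ at $k\cdot\theta\in\mathbb T$ for each $k\in\mathbb Z^2$. Poisson summation gives

$$\widehat{\nu_L}(n)=\sum_{k\in\mathbb Z^2}\widehat\phi\big(L(n\theta+k)\big).$$

So $\nu_L$ is a probability measure. By (C.8), $\widehat{\nu_L}(n)=0$ for $0<|n|\le L^{1/\tau}/C$.

The Erdős–Turán inequality (Kuipers & Niederreiter, 1974) bounds the discrepancy $\sup_{\text{arcs }E}|\nu(E)-|E||$ of a probability measure $\nu$ by an absolute constant times $\frac1{m+1}+\sum_{n=1}^m|\widehat\nu(n)|/n$, for every $m$. Thus $\nu_L$, and each rotation or reflection of it, has discrepancy at most $CL^{-1/\tau}$.

The quantile coupling of such a measure with Lebesgue measure on $(-1,0]$ moves each point by at most the discrepancy. Hence

$$\|\nu_L*F\|_\infty\le C[F]_sL^{-s/\tau}.\tag{C.9}$$

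Let $F_0=F$ and $F_k=\nu_{2^k}*F_{k-1}$. Convolutions commute and contract the supremum norm, so $\|F_k\|_\infty\le\|\nu_{2^k}*F\|_\infty\to0$. By (3), $\|F_{k-1}-F_k\|_*\le C2^k\|F_{k-1}\|_\infty$. Summing over $k$, and using $s>\tau$, gives

$$N\le C(\|f\|_\infty+[f]_s)\sum_{k\ge0}2^{k(1-s/\tau)}\le C(\|f\|_\infty+[f]_s).\tag{C.10}$$

If $f$ has bounded variation, so does $F$. Koksma's inequality bounds the integration error by the variation times the discrepancy. It gives (C.9) with $s=1$ and $\operatorname{Var}(F)$ in place of $[F]_s$, so again $N<\infty$. Theorem 4.2 completes Part 1.

**Part 2.** By (C.8), choose $n_1<n_2<\cdots$ with $\|n_k\theta\|\le4^{-k}n_k^{-1/2}$. In (C.1), use

$$G(x)=\eta\sum_{k\ge1}2^{-k}n_k^{-1/2}\cos2\pi n_kx.$$

For small $\eta$, the resulting pair lies in $\mathcal P^{1/2}$. For any non-saturating $K$-step policy, Proposition 3.1 gives

$$2\mathrm{TV}_K\ge n_k^{-1/2}\big(\eta2^{-k-1}-4\pi K4^{-k}\big).$$

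The right side is positive for large $k$.

**Part 3.** Theorem 4.1 gives the lower bound. For the upper bound, fix $s'\in(1/2,1)$ and a small $\delta>0$. Extend $p_g$ to an even function of period $2$, and let $\tilde p_g(h)$ be its average over $[h-\delta,h+\delta]$. Then

$$\tilde p_g\in\mathcal P,\qquad\|\tilde p_g-p_g\|_\infty\le M\delta^s,\qquad[\tilde p_g]_{s'}\le C\delta^{s-s'}.$$

By (C.10) and Theorem 4.2, the pair $(\tilde p_0,\tilde p_1)$ can be balanced within $C\delta^{s-s'}$ steps, with Demographic Parity and without saturation. It stays balanced afterwards.

Put $\varepsilon=M^2\delta^s$. Since $\tilde p_g\ge1/M$, we have $(1-\varepsilon)\tilde p_g\le p_g$. Run the balancing plans on $(1-\varepsilon)\tilde p_g$, and always deny the remaining mass $\varepsilon$ in each group. This policy satisfies Demographic Parity, never saturates, and ends with $\mathrm{TV}_K\le\varepsilon$.

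Choosing $\delta=(K/C)^{-1/(s'-s)}$ gives $\mathcal E^{\rm DP}_K(s)\le CK^{-s/(s'-s)}$ for large $K$. As $s'\downarrow1/2$, the exponent $s/(s'-s)$ tends to $2s/(1-2s)$. ∎
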